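# Worst-Case Excess Demand of Multi-Path Utility Max-Min Fair Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the utility of a flow is the distribution function of its random demand, utility max-min fairness balances the probabilities that demands are met. Chou and Lin optimized this criterion jointly with multi-path routing, and observed less excess demand on backbone traces than with single paths. We ask what can be guaranteed, assuming distribution functions that are continuous and strictly increasing on bounded intervals. On fixed paths of at most $H$ links, the expected excess demand of the fair allocation is within a factor $H$ of the minimum. Under multi-path routing with $N$ nodes and $M$ links, for large $N$ and $N\le M\le N^2$, the worst-case factor is $2^{\Theta(M\log(2N^2/M))}$. This is $N^{\Theta(N)}$ for sparse networks. Moreover, there are instances in which the fair allocation on shortest paths, for suitable link weights, loses a $2^{-\Omega(M\log(2N^2/M))}$ fraction of the traffic, while the multi-path fair allocation loses all but an $O(1/\sqrt M)$ fraction. These instances use demands of very unequal spread. On undirected outerplanar networks the factor is at most $N-1$.**

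## I. Introduction

Bandwidth often has to be reserved before traffic is known. An operator then has two concerns. Every flow should have a good chance that its reservation suffices, and little traffic should exceed the reservations in total.

Chou and Lin [6] address the first concern. They take the utility of a flow to be the cumulative distribution function (CDF) of its demand, and compute the utility max-min fair allocation over all multi-path routings, called MP_UMMF. They then evaluate it by the second concern. In one experiment on the Abilene network, its excess demand is 15.56%, against 24.69% for the fair allocation on fixed shortest paths, called UMMF.

There is a reason to expect the two concerns to agree. If a flow has CDF $\phi$ and rate $r$, extra bandwidth reduces its expected excess at rate $1-\phi(r)$. The flow of lowest utility is therefore the one for which a unit of bandwidth removes the most excess. However, that unit may cost the other flows much more than one unit, and under multi-path routing the cost can be passed along a chain of re-routings.

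In this paper, we ask how much excess demand the fair allocation can leave, and whether the freedom to choose routes can make it much worse. Throughout, CDFs are continuous and strictly increasing on bounded intervals. Our contributions are the following.

First, we identify cases in which fairness controls excess demand. The fair allocation is within a factor $H$ of optimal on fixed paths of at most $H$ links, and within $N-1$ on undirected outerplanar networks with $N$ nodes. Both bounds are tight.

Second, we determine the worst-case factor under multi-path routing with at most $N$ nodes and $M$ links. For large $N$ and $N\le M\le N^2$, it is
$$2^{\Theta(M\log(2N^2/M))}$$
in both directed and undirected networks.

Finally, we show that the experimental comparison can be completely reversed. In our instances UMMF, on shortest paths for suitable link weights, carries almost all of the traffic, and MP_UMMF carries almost none.

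Section II discusses earlier work and Section III gives the model. Section IV reduces the problem to a property of the set of feasible rates. Section V proves the upper bounds, Section VI proves the lower bound, and Section VII concludes.

## II. Related Work

Utility max-min fairness was introduced in [5] and combined with multi-path routing in [6]. The efficiency lost to fairness was bounded for general convex utility sets in [3], and for a single resource with random demands, under a different fairness notion, in [7]. Those bounds concern the amount delivered. They give no multiplicative bound on the amount left over. On polymatroids, lexicographic fairness agrees with separable convex minimization [8]. Our exchange factor measures the departure from that case, and is a continuous analogue of the extendibility used to analyze greedy algorithms [12].

Feasible multi-path rates are described by inequalities derived from link lengths [14]. Exponentially large lengths are needed for multicast on rings [10]. The work technically closest to ours asks how large link weights must be to preserve given shortest paths. Lower bounds of $2^{\Omega(N)}$ were proved for the ratio of weights in [2], and for integer weights in acyclic graphs in [17]. P. Lin [11] obtained the tight bound $2^{\Theta(N^2)}$ for dense directed graphs. These constructions gain a constant factor per link. Ours gains a factor $(N^2/M)^{\Omega(1)}$ per link, and so gives a superexponential bound on sparse graphs.

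We use several known ideas. Lemma 2 starts from the same linear system as Theorem 3.1 of [11], which also bounds determinants by covering paths with a dictionary of subpaths. Our dictionary comes from random sampling, as in [16]. The lower bound needs an ill-conditioned 0/1 system in the spirit of [1], with the added requirement that its rows be shortest paths. Its recursive lines resemble those of the fast discrete Radon transform [4]. Sharing links among many copies by means of convexity follows the product construction of [9].

## III. Background

### A. Multi-Path Routing

A network is a simple graph, directed or undirected, with at most $N$ nodes, at most $M\le N^2$ links, and capacities $c(e)>0$. There are $n$ commodities, each with a source and a distinct, reachable destination. Paths are simple, and we identify links and paths with their incidence vectors. We write $\|\cdot\|$ for the sum of absolute values. Logarithms are binary.

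***Definition** 1 (Rate region):* The multi-path rate region is the set of vectors $r\ge0$ such that all commodities $i$ can simultaneously send $r_i$ units within the capacities, splitting traffic freely. If one path is fixed for each commodity, the single-path rate region is defined using only those paths.

Either region $\mathcal R$ is a polytope, and $0\le r'\le r\in\mathcal R$ implies $r'\in\mathcal R$.

### B. Utility Functions

Commodity $i$ has a random demand $X_i\in[0,b_i]$. Its utility is $\phi_i(r)=\Pr[X_i\le r]$. We assume that $\phi_i$ is continuous and strictly increasing on $[0,b_i]$, with $\phi_i(0)=0$. Independence is not needed.

***Definition** 2 (Fair allocation):* A vector $r\in\mathcal R$ with $r\le b$ is fair if the following holds. Whenever $r'\in\mathcal R$, $r'\le b$ and $r'_i>r_i$, some $j$ has $r'_j<r_j$ and $\phi_j(r_j)\le\phi_i(r_i)$.

For a compact convex region and continuous strictly increasing utilities, the fair allocation exists and is unique [15]. It is MP_UMMF for the multi-path region and UMMF for a single-path region.

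## IV. Excess Demand of Fair Allocations

### A. Motivation

Consider a line of $H$ links of capacity 1. One long commodity uses all the links, and each link has a short commodity of its own. Demands lie in $[0,1]$. For a small $\xi>0$, the long commodity has $\phi(1-\xi)=\xi$, and each short one has $\phi(\xi)=\xi$ and $\phi(1-\xi)=2\xi$.

Giving $1-\xi$ to the long commodity and $\xi$ to the others fills every link and equalizes the utilities, so this allocation is fair. As $\xi\to0$, all demands concentrate at 1. In the limit the fair allocation carries one unit and loses $H$. Serving only the short commodities would carry $H$ units and lose one.

Here one unit of one commodity can be exchanged for $H$ units of the others. We show next that such exchanges are the only source of inefficiency.

### B. Definitions

***Definition** 3 (Excess and carried demand):*
$$\mathrm{Exc}(r)=\sum_i\mathbb E\,(X_i-r_i)^+,\qquad \mathrm{Car}(r)=\sum_i\mathbb E\min(X_i,r_i).$$

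***Definition** 4 (Exchange factor):* Commodity $i$ is *blocked* at $x\in\mathcal R$ if $x_i$ cannot be increased within $\mathcal R$ while the other rates stay fixed. The region has exchange factor $\kappa\ge1$ if
$$\|(y-x)^+\|\le\kappa\,\|(x-y)^+\|\tag{1}$$
for all $x,y\in\mathcal R$ such that every $i$ with $y_i>x_i$ is blocked at $x$.

For $u\in(0,1)$, let $q(u)=(\phi_i^{-1}(u))_i$. For an allocation $r$, let $r^u$ be the coordinatewise minimum of $r$ and $q(u)$. For uniform $u$, the variable $q_i(u)$ has the law of $X_i$, so
$$\mathrm{Exc}(r)=\int_0^1\|q(u)-r^u\|\,du,\qquad \mathrm{Car}(r)=\int_0^1\|r^u\|\,du.\tag{2}$$

**Lemma 1:** Let $r$ be fair. Every $i$ with $r_i^u<q_i(u)$ is blocked at $r^u$. If $\mathcal R$ has exchange factor $\kappa$, then $\mathrm{Exc}(r)\le\kappa\,\mathrm{Exc}(y)$ for all $y\in\mathcal R$.

*Proof:* Such an $i$ has $r_i^u=r_i$ and $\phi_i(r_i)<u$. If it is not blocked, slightly raising coordinate $i$ of $r^u$ gives a feasible $r'\le b$ with $r'_i>r_i$. Any $j$ with $r'_j<r_j$ has $\phi_j(r_j)>u$. This contradicts Definition 2.

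Thus (1) applies to $r^u$ and $y^u$. Put $a=\|q(u)-\max(r^u,y^u)\|$. Then
$$\|q(u)-r^u\|=a+\|(y^u-r^u)^+\|\le\kappa\big(a+\|(r^u-y^u)^+\|\big)=\kappa\|q(u)-y^u\|.$$
Integrating and using (2) completes the proof. ∎

We verify (1) by means of a *$\kappa$-certificate* at $x$. This is a vector $d\in[0,\kappa]^n$ such that $x$ maximizes $d\cdot r$ over $\mathcal R$ and $d_i\ge1$ for every blocked $i$. For $y$ as in Definition 4, a certificate gives
$$\|(y-x)^+\|\le d\cdot(y-x)^+\le d\cdot(x-y)^+\le\kappa\|(x-y)^+\|.$$

## V. Performance Guarantees

### A. Polynomial Guarantees

**Theorem 1:** Let $r$ be fair in $\mathcal R$ and let $y\in\mathcal R$. Then $\mathrm{Exc}(r)\le\kappa\,\mathrm{Exc}(y)$ in each of the following cases.

(a) The paths are fixed and have at most $H$ links, and $\kappa=H$.

(b) Routing is multi-path, the network is undirected and outerplanar, and $\kappa=N-1$.

(c) Every $X_i$ has a density on $[0,b_i]$ with values in a common interval $[a,Ka]$, where $a>0$, and $\kappa=nK$.

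*Proof:* (a) Given $x$, let $d_i$ count the saturated links on the path of $i$. Adding the capacity constraints of the saturated links shows that $d$ is an $H$-certificate.

(b) By the Okamura–Seymour theorem [13], if all terminals of an undirected planar network lie on one face, rates are feasible exactly when they satisfy all cut constraints. Hence every commodity blocked at $x$ is separated by a cut that is tight at $x$.

Choose such cuts one at a time, each separating a blocked commodity not yet separated. Each choice strictly refines a partition of the nodes, so at most $N-1$ cuts are chosen. Let $d_i$ count the chosen cuts that separate $i$. This is an $(N-1)$-certificate.

(c) We may assume $y\le b$. A commodity with utility $1-\epsilon$ has expected excess between $\epsilon^2/(2Ka)$ and $\epsilon^2/(2a)$. Let $1-\epsilon$ be the minimum utility under $r$, so that $\mathrm{Exc}(r)\le n\epsilon^2/(2a)$. By fairness, some commodity has utility at most $1-\epsilon$ under $y$. Hence $\mathrm{Exc}(y)\ge\epsilon^2/(2Ka)$. ∎

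Carried demand has a polynomial guarantee in every network.

**Theorem 2:** If $r$ is MP_UMMF, then $\mathrm{Car}(y)\le(N-1)\,\mathrm{Car}(r)$ for every feasible $y$.

*Proof:* Fix $u$, and choose a routing of $r^u$ whose set $S$ of saturated links is smallest. Let $I$ be the set of commodities that have a path avoiding $S$.

A commodity $i\in I$ is not blocked, so $r_i^u=q_i(u)\ge y_i^u$. None of its flow uses $S$, since moving a little of that flow to the path avoiding $S$ would shrink $S$. Every path of every other commodity meets $S$. Therefore
$$\sum_{i\notin I}y_i^u\le\sum_{e\in S}c(e)\le(N-1)\sum_{i\notin I}r_i^u .$$
Thus $\|y^u\|\le(N-1)\|r^u\|$, and (2) applies. ∎

The example of Section IV-A shows that Theorems 1(a), 1(b) and 2 are tight.

### B. General Networks

In general, certificates are distances under some link lengths. We first limit the range of those lengths. Put $\Delta=(16N^2/M)^M$.

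**Lemma 2:** For any link lengths $\ell\ge0$ there are lengths $\ell'$ such that $\ell'(e)=0$ where $\ell(e)=0$, $1\le\ell'(e)\le M\Delta$ elsewhere, and every $\ell$-shortest path is $\ell'$-shortest.

*Proof:* Break ties by a small generic positive perturbation of $\ell$. This selects an $\ell$-shortest path $\pi(s,t)$ for each reachable pair, and subpaths of selected paths are selected. For every $s$, and every link traversed from $u$ to $v$ with $u$ reachable from $s$, require
$$\ell'\cdot\big(\pi(s,u)+uv-\pi(s,v)\big)\ge0,$$
with equality whenever equality holds for $\ell$. Also require $\ell'(e)=0$ where $\ell(e)=0$, and $\ell'(e)\ge1$ elsewhere. Summing these constraints along paths shows that every solution keeps all $\ell$-shortest paths shortest.

The system is satisfied by a multiple of $\ell$, and its solutions are nonnegative, so it has a vertex. Its coefficients are integers and its right-hand sides are 0 or 1. By Cramer's rule, it suffices to show that every square submatrix $J$ of the coefficient matrix has $|\det J|\le\Delta$.

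Sample each node independently with probability $\nu=\sqrt M/N$. Call $\pi(s,t)$ a *segment* if $s\ne t$ are both sampled. Write each selected path as its links before the first sampled node, at most one segment, and its links after the last sampled node. A path with no sampled node is written as its links. The expected number of terms is at most $2(1-\nu)/\nu+1$, so each row of $J$ has at most $4/\nu$ terms in expectation.

Write each segment $\pi(s,t)$ as $\pi(s,t')$ plus single links, where $t'$ is the last sampled node before $t$. Given that $s$ and $t$ are sampled, this equation has at most $2+1/\nu\le4/\nu$ terms in expectation.

Let the rows of $\Pi$ be the segments, restricted to the columns of $J$. The two decompositions read $J=F_1+F_2\Pi$ and $\Pi=G_1+G_2\Pi$, with $G_2$ nilpotent. By the Schur complement formula,
$$\det J=\det\begin{pmatrix}F_1&F_2\\-G_1&I-G_2\end{pmatrix}.$$
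The absolute value of the right side is at most the product, over its rows, of the numbers of terms. There are at most $M$ upper rows. Each of at most $N^2$ possible lower rows is present with probability $\nu^2$. Taking logarithms and expectations, Jensen's inequality gives, for nonsingular $J$,
$$\log|\det J|\le(M+\nu^2N^2)\log(4/\nu)=\log\Delta.\qquad∎$$

**Theorem 3:** If $r$ is MP_UMMF, then for every feasible $y$,
$$\mathrm{Exc}(r)\le NM\,(16N^2/M)^M\;\mathrm{Exc}(y).$$

*Proof:* For lengths $\ell\ge0$, let $d_i(\ell)$ be the distance from the source of $i$ to its destination. Every feasible $x$ satisfies
$$\sum_i d_i(\ell)\,x_i\le\sum_e c(e)\ell(e).\tag{3}$$
Fix $x$ and a routing of it. Equality holds in (3) exactly when this routing uses only shortest paths and saturates every link of positive length.

If $j$ is blocked, the linear program that maximizes the increase of $x_j$ has value 0. Its dual gives lengths with $d_j\ge1$ and equality in (3). Add these lengths over all blocked $j$, and apply Lemma 2 to the sum to get $\ell'$. Both operations preserve the conditions for equality.

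Every path of a blocked commodity contains a link of positive length, which under $\ell'$ has length at least 1. Hence $d(\ell')$ is an $NM\Delta$-certificate at $x$, and Lemma 1 applies. ∎

## VI. Worst-Case Evaluation

We now compare MP_UMMF with UMMF on constructed instances.

**Theorem 4:** There are constants $c_1,c_2>0$ such that the following holds for all sufficiently large $N$ and all $N\le M\le N^2$. There is an undirected network with at most $N$ nodes and $M$ links, together with $O(M)$ commodities, piecewise linear CDFs, positive link weights and one shortest path per commodity, such that:

1. the excess demand of UMMF on these paths is at most a $2^{-c_1M\log(2N^2/M)}$ fraction of the total expected demand;
2. the carried demand of MP_UMMF is at most a $c_2/\sqrt M$ fraction of the total expected demand.

The same holds for directed networks.

### A. An Amplifying Re-Routing

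***Definition** 5 (Tie):* A tie is a pair $(P,Q)$ of distinct shortest paths with the same ends. Its vector is $P-Q$. It is *strict* if no third shortest path joins these ends.

For an integer $k\ge6$, put $T=3^k$ and $W=2\cdot189^k$. Let $D\ge kT$ be an integer. All constants hidden in $O(\cdot)$ are absolute.

**Lemma 3:** There is an undirected graph $G$ with positive lengths $\ell$, $O(WTD)$ nodes and $O(WD^2)$ links, in which each link is the only shortest path between its ends. It has $O(WD^2)$ strict ties $(P_\tau,Q_\tau)$, real multipliers $\lambda_\tau$, a real vector $z$ on the links, and links $e_0\ne e_1$, such that:

(i) $z$ is orthogonal to the vectors of these ties, and $z(e_0)=1$;

(ii) the vector $g=\sum_\tau\lambda_\tau(P_\tau-Q_\tau)$ has $g(e_0)=1$ and $0<|g(e_1)|\le2^{-kWD^2/6}$, and it vanishes on every other link with $z(e)\ne0$;

(iii) $\sum_\tau|\lambda_\tau|(\|P_\tau\|+\|Q_\tau\|)=O(T^2W)$.

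*Proof:* We realize two 0/1 matrices by shortest paths, so that their quotient is triangular with a large determinant. Feeding each output into the next input multiplies the diagonal entries together. The appendix gives the construction in full. ∎

Put $\theta=|g(e_1)|$. A mirror copy of $G$ cancels the unwanted entries of $g$.

**Lemma 4:** For each integer $h\ge1$ there is an undirected graph with positive lengths, $O(WTD)+h$ nodes and $O(WD^2)+h$ links, in which every link is a shortest path. It has a path $Z$ of $h$ links, two distinct links $e',e''$ outside $Z$, and $O(WD^2)$ ties with multipliers $\lambda_\tau>0$, such that
$$\sum_\tau\lambda_\tau(P_\tau-Q_\tau)=Z+\theta e'-\theta e'',\qquad\sum_\tau\lambda_\tau=O(T^2W).\tag{4}$$

*Proof:* Take two copies $G^+$ and $G^-$ of $G$. Join the two copies of each node by a *rung* of length 1. Give $e^-$ length $\ell(e)$ and $e^+$ length $\ell(e)+\eta z(e)$, where $\eta>0$ is small.

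Let $e_0=uv$. Subdivide its plus copy into a link $u^+v'$ of length $\ell(e_0)$ and a path $Z$ from $v'$ to $v^+$ with $h$ links of length $\eta/h$. From now on, $e_0^+$ denotes $u^+v'$. Add one more rung $v'v^-$ of length 1.

At $\eta=0$, the length of a path is its number of rungs plus the length of its projection to $G$. A shortest path then projects to a shortest path of $G$. It has no rung if its ends are on the same side, and one rung otherwise. Call these paths *candidates*. For small $\eta>0$, all lengths are positive and every shortest path is a candidate. This has three consequences.

- Every link is a shortest path. A link within one side is the only candidate between its ends, and every candidate between the ends of a rung has length at least 1.
- Each tie of Lemma 3 lifts to a tie on each side. Its two lifted paths are the only candidates, and they have equal length by (i).
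- Suppose $z(e)=0$ or $e=e_0$. Then $e^+$ and $e^-$ both have length $\ell(e)$, and they form a 4-cycle with two rungs. Every candidate between opposite corners contains a rung and one of $e^\pm$. The two routes around the cycle are therefore a tie. With suitable signs, the ties for the two pairs of corners add up to $2(e^+-e^-)$.

Combine the plus lifts with multipliers $\lambda_\tau$ and the minus lifts with multipliers $-\lambda_\tau$. The result is $Z+\sum_e g(e)(e^+-e^-)$. By (ii), the 4-cycle ties cancel every term of this sum except that of $e_1$. Their multipliers have total absolute value at most $\|g\|=O(T^2W)$.

Finally, discard ties with multiplier zero, and swap the two paths of each tie with a negative multiplier. This gives (4) with $\{e',e''\}=\{e_1^+,e_1^-\}$. ∎

### B. Setup

Use the graph of Lemma 4, with its lengths as link weights. Create one commodity between the ends of each tie $\tau$, and one between the ends of each link $e$. Define two allocations by
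$$x_\tau=y_\tau=\lambda_\tau,\qquad x_e=\theta+\theta\,[e=e''],\qquad y_e=\theta+[e\in Z]+\theta\,[e=e'],$$
where brackets denote indicators.

Each link commodity uses its own link. Commodity $\tau$ uses $P_\tau$ under $x$ and $Q_\tau$ under $y$. By (4), the two routings put the same load on every link. We take this load as the capacity, and we take the routes of $y$ as the fixed paths of UMMF.

Put $b_i=\max(x_i,y_i)+\theta$. Let $\phi_i$ be the piecewise linear function through $(0,0)$, $(x_i,\frac12)$ and $(b_i,1)$.

### C. Comparison of the Allocations

*Proof of Theorem 4:* For a small absolute constant $\delta>0$, choose
$$k=6+\Big\lfloor\tfrac1{22}\log\tfrac{N^2}{M}\Big\rfloor,\qquad D=\big\lfloor\delta\sqrt{M/W}\big\rfloor,\qquad h=\lfloor N/4\rfloor .$$
Then $T^2W\le2^{11k+1}\le2^{67}N/\sqrt M$. It follows that $WTD\le\delta\sqrt{T^2WM}\le2^{34}\delta N$, and also $WD^2\le\delta^2M$. For small $\delta$, the network has at most $N$ nodes and $M/2$ links, and $n=O(M)$.

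Since $M/(k^2T^2W)\ge\sqrt N/(2^{67}k^2)\to\infty$, for large $N$ we have $D\ge kT$ and $WD^2\ge\delta^2M/4$. Hence
$$\theta\le2^{-\delta^2kM/24}=2^{-\Omega(M\log(2N^2/M))}.$$
Each commodity has $\mathbb EX_i\ge b_i/4$. The commodities of $Z$ alone therefore make the total expected demand at least $h/4$.

*1) Single-Path Allocation:* The allocation $y$ is feasible on the fixed paths, and $\mathrm{Exc}(y)\le\|b-y\|=(n+1)\theta$. By Theorem 1(a), UMMF has excess demand at most $N(n+1)\theta$. This is an $O(M\theta)$ fraction of the total, which proves the first claim.

*2) Multi-Path Allocation:* The routing of $x$ uses shortest paths and saturates every link, so (3) is tight at $x$. All distances are positive, so raising any rate forces another rate down. All utilities at $x$ equal $\frac12$. Thus $x$ satisfies Definition 2 and is MP_UMMF. It carries at most
$$\|x\|=O(T^2W)+O(M\theta)=O(N/\sqrt M),$$
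which proves the second claim.

For a directed network, replace each link by two opposite links with its capacity and weight. Add a reversed copy of each commodity, with reversed routes. The same argument applies. ∎

Theorems 3 and 4 together answer our question.

**Corollary 1:** For large $N$ and $N\le M\le N^2$, the worst-case ratio of the excess demand of MP_UMMF to the minimum excess demand is $2^{\Theta(M\log(2N^2/M))}$, in both directed and undirected networks.

The ratio does not depend on having unequal capacities. Adding $\max_f c(f)-c(e)$ to both $x_e$ and $y_e$, before defining the CDFs, makes all capacities equal. We still have $\mathrm{Exc}(x)=\|b-x\|/4\ge h/4$ and $\mathrm{Exc}(y)\le(n+1)\theta$, although the second claim of Theorem 4 need no longer hold.

It does not depend on large degrees either. Take $M=N$ and replace each node by a path of links of very large capacity. The rate region is unchanged, so the ratio is $N^{\Omega(N)}$ on networks of maximum degree three with $O(N)$ nodes.

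Equation (4) also gives the comparison with [2] and [11] made in Section II. Any positive lengths $\ell'$ that keep all shortest paths of our graph shortest satisfy $\ell'\cdot Z=\theta(\ell'(e'')-\ell'(e'))$. Their largest and smallest values therefore differ by a factor of at least $1/\theta=2^{\Omega(M\log(2N^2/M))}$, matching Lemma 2.

## VII. Conclusion

We studied how well utility max-min fairness with CDF utilities controls excess demand. On fixed paths, the loss is bounded by the hop count. When routing is optimized as well, the worst-case factor becomes $2^{\Theta(M\log(2N^2/M))}$, and the fair allocation can lose almost all of the traffic that fixed shortest paths would have carried.

These are worst-case statements and do not conflict with the measurements of [6]. Theorem 1 rules out such behavior on undirected outerplanar networks and for demands of comparable density. We do not know the worst-case factor for planar networks.

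## Appendix

*Proof of Lemma 3:* We build a directed acyclic graph with real costs, possibly negative, and make it undirected at the end.

**Step 1: Two matrices with a triangular quotient.** Define
$$A_0=\{0,1\},\qquad B_0=\{1\},\qquad A_1=B_1=\{0,2\},\qquad A_2=B_2=\{1,2\}.$$
Let $A$ and $B$ be the $3\times3$ incidence matrices with these rows. Then
$$B^{-1}=\begin{pmatrix}1&1&-1\\1&0&0\\-1&0&1\end{pmatrix},\qquad B^{-1}A=\begin{pmatrix}2&0&0\\1&1&0\\-1&0&1\end{pmatrix}.$$

For $p,\rho\in\{0,1,2\}^k$, put
$$\sigma_j(\rho)=\sum_{m<j}\rho_m21^{-m},\qquad f(p,\rho)=\sum_{j=1}^kp_j21^j\sigma_j(\rho).$$
Since $0\le\sigma_j<0.1$, the number $f$ is an integer in $[0,21^k)$.

Let $L=2\cdot63^k$. A *point* is an element of $\{0,1,2\}^k\times\mathbb Z_L$, so there are $W$ points. For $F\in\{A,B\}$ and $s\in\mathbb Z_L$, the *$F$-line* with index $(\rho,s)$ is
$$\{(p,\;s+f(p,\rho)) : p_j\in F_{\rho_j}\text{ for all }j\}.$$
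Let $\mathbf A$ and $\mathbf B$ be the $W\times W$ line-point incidence matrices.

Let $\mathbf F_j$ be the corresponding matrix with $j$ digits and the same $L$, so that $\mathbf F_0=I$. Grouping rows and columns by their last digit gives
$$\mathbf F_j=(F\otimes I)\,\mathrm{diag}(\mathbf F_{j-1},\,S_j\mathbf F_{j-1},\,S_j^2\mathbf F_{j-1}).$$
Here $S_j$ is the permutation matrix that shifts the line index $(\rho,s)$ to $(\rho,s+21^j\sigma_j(\rho))$. It is the same for $A$ and $B$.

Consequently, $U_j=\mathbf B_j^{-1}\mathbf A_j$ is block lower triangular, with diagonal blocks $2U_{j-1},U_{j-1},U_{j-1}$. Number the points $1,\dots,W$ in the resulting order. Then $U=\mathbf B^{-1}\mathbf A$ is lower triangular with positive diagonal, and
$$\det U=2^{kW/3}.\tag{5}$$
The recursion also shows that every row of $\mathbf B^{-1}$ has absolute sum at most $3^k=T$.

**Step 2: Make the lines shortest paths.** Fix $F$. Order the points of each line by $\mathrm{rank}(p)=\sum_jp_j3^{j-1}$. Draw an arc, called a *move*, from each point of a line to the next.

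A move from digits $p$ to digits $p'$ on a line with digits $\rho$ has a *level* $i$, such that

- $p_j=p'_j$ for $j>i$;
- $p_i<p'_i$ are the two elements of $F_{\rho_i}$;
- $p_j=\max F_{\rho_j}$ and $p'_j=\min F_{\rho_j}$ for $j<i$.

The pair $(p,p')$ thus determines $\rho_1,\dots,\rho_i$, and hence the integer displacement $f(p',\rho)-f(p,\rho)$. There are at most $W$ moves of each level. For a large $\Lambda$, give the move cost
$$1+\Lambda\sum_{j\le i}(p'_j-p_j)\,21^j\sigma_j(\rho)^2 .$$

We claim that every line is the only shortest path between its ends. Fix a line with digits $\rho$, and put $\sigma=\sigma_{k+1}(\rho)$.

Any path between its ends has fewer than $3^k$ moves, so its total displacement lies in $(-L/2,L/2)$. That displacement is prescribed modulo $L$, so it is the same for all such paths. The total change of each digit is also the same. We may therefore subtract, from the coefficient of $\Lambda$ in each move, $2\sigma$ times its displacement plus
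$$\sum_j(p'_j-p_j)\,21^j\big(\sigma_j(\rho)^2-2\sigma\sigma_j(\rho)\big).$$
For a level-$i$ move belonging to a line with digits $\rho'$, what remains is
$$\sum_{j\le i}(p'_j-p_j)R_j,\qquad R_j=21^j\big[(\sigma_j(\rho')-\sigma)^2-(\sigma_j(\rho)-\sigma)^2\big].\tag{6}$$

Call the move *conforming* if $\rho'_j=\rho_j$ for all $j<i$. In that case (6) is zero. Otherwise, let $m<i$ be the first index at which they differ. For $j\le m$ we have $R_j=0$. For $m<j\le i$,
$$|\sigma_j(\rho)-\sigma|\le0.1\cdot21^{-m},\qquad 0.9\cdot21^{-m}\le|\sigma_j(\rho')-\sigma|\le2.1\cdot21^{-m},$$
so $0.8\le R_j/21^{j-2m}\le4.41$. Since $p'_i-p_i\ge1$ and $p'_j-p_j\ge-2$, the sum (6) is at least
$$21^{i-2m}(0.8-2\cdot4.41/20)>0.$$
For large $\Lambda$, the shortest paths are therefore the conforming paths with the fewest moves.

Consider a conforming path with levels at most $i$, on which digit $j$ starts at $\min F_{\rho_j}$ and ends at $\max F_{\rho_j}$ for every $j\le i$. We show by induction that it has at least $\prod_{j\le i}|F_{\rho_j}|$ points, with equality for only one path from a given start. The case $i=0$ is trivial. For $i\ge1$, the level-$i$ moves cut the path into paths of the same kind for $i-1$. If $|F_{\rho_i}|=1$, there is no such move, because digit $i$ can only increase. If $|F_{\rho_i}|=2$, there is at least one, and equality requires a single move from $\min F_{\rho_i}$ to $\max F_{\rho_i}$. The case $i=k$ proves the claim.

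**Step 3: Assign times.** Replace each point with digits $p$ by a *point arc* of cost 0, running from a node at time $\mathrm{rank}(p)$ to a node at time $\mathrm{rank}(p)+1$.

Consider a level-$i$ move from point $a$ to point $a'$. Let $t$ be the least multiple of $3^{i-1}$ exceeding the rank of $a$. It is at most the rank of $a'$. Replace the move by
$$\mathrm{head}(a)\to(a,t,\mathrm{out})\to(a',t,\mathrm{in})\to\mathrm{tail}(a').$$
The two inner nodes have time $t$. Nodes with the same name are identified, as are arcs with the same ends. The middle arc gets the cost of the move and the other two get cost 0. Paths between points correspond exactly to those of Step 2.

A point can start a level-$i$ move only if its first $i-1$ digits lie in $\{1,2\}$, and then $t$ is determined. It can end one only if those digits lie in $\{0,1\}$, and then $t$ has at most two values. The number of inner nodes is thus at most $3W\sum_{i\ge1}(2/3)^{i-1}=9W$.

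For each $F$ we now have an acyclic graph with $O(W)$ nodes and $O(kW)$ arcs. Times are integers in $[0,T]$ and never decrease along an arc. Only $O(W)$ arcs increase the time. Each line is a unique shortest path with $O(T)$ arcs.

Take the two graphs disjoint, and call them the $A$-side and the $B$-side. Let $\alpha_j$ and $\beta_j$ be the arcs of point $j$ on the two sides.

**Step 4: Build one amplifier.** Given a unique shortest path on each side, we *join* them as follows. Add a new source with arcs to their two starts, and a new sink with arcs from their two ends. Choose the four costs so that the extended paths cost the same. No path crosses between the sides or passes through a source or sink. Hence the extended paths form a strict tie, and earlier ties are unaffected. In this step, new sources have time 0 and new sinks have time $T$.

We choose $\epsilon_{W-1},\dots,\epsilon_1\in\{0,1\}$ and vectors $\gamma,\gamma'$ by the backward recursion
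$$\gamma'_W=1,\qquad\gamma'_j=\epsilon_j\gamma_{j+1}\ \ (j<W),\qquad\gamma_j=\sum_{i\ge j}U_{ij}\gamma'_i .$$
The two choices of $\epsilon_j$ give values of $\gamma_j$ that differ by $U_{jj}\gamma_{j+1}$. Take one with $|\gamma_j|\ge\frac12U_{jj}|\gamma_{j+1}|$. By (5) and $k\ge6$,
$$|\gamma_1|\ge2^{kW/3-W}\ge2^{kW/6}.$$
Let $j^*$ maximize $|\gamma_j|$, and put $\Gamma=\gamma_{j^*}$. Reset $\epsilon_j=0$ for $j<j^*$ and recompute. Entries with $j\ge j^*$ do not change. Thus $|\Gamma|\ge2^{kW/6}$, and $|\gamma'_j|\le|\Gamma|$ for all $j$.

Join each $A$-line to the $B$-line with the same index. Join $\beta_j$ to $\alpha_{j+1}$ whenever $\epsilon_j=1$. Extend $\alpha_{j^*}$ by two arcs of cost 0 to a path $\mathrm{In}$ between new nodes at times 0 and $T$. Extend $\beta_W$ in the same way to a path $\mathrm{Out}$. We regard these two paths as part of their respective sides. The resulting graph is the *template*. It still has $O(W)$ nodes, $O(kW)$ arcs and $O(W)$ arcs that increase the time.

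Define $\zeta$ and $\zeta'=U\zeta$ by
$$\zeta_j=0\ \ (j<j^*),\qquad\zeta_{j^*}=1,\qquad\zeta_{j+1}=\epsilon_j\zeta'_j\ \ (j^*\le j<W).$$
This is well defined because $U$ is lower triangular. Let $z_0$ equal $\zeta_j$ on $\alpha_j$, $\zeta'_j$ on $\beta_j$, and 0 elsewhere. Since $\mathbf A\zeta=\mathbf B\zeta'$, it is orthogonal to all the ties just created.

Let $\mu=(\mathbf B^{-1})^{\top}\gamma'$, so that $\mathbf A^{\top}\mu=\gamma$ and $\mathbf B^{\top}\mu=\gamma'$. Combine the ties "$A$-line minus $B$-line" with multipliers $\mu$, and the ties "$\beta_j$ minus $\alpha_{j+1}$" with multipliers $\gamma'_j$. The resulting vector $g_0$ satisfies

- $g_0(\beta_W)=-1$, and $g_0(\beta_j)=0$ for $j<W$;
- $g_0(\alpha_{j^*})=\Gamma$, and $g_0(\alpha_{j+1})=0$ whenever $\epsilon_j=1$.

On all remaining arcs, $z_0$ vanishes. The identity $g_0\cdot z_0=0$ therefore gives $\zeta'_W=\Gamma$. The multipliers have total absolute value at most
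$$\|\mu\|+\|\gamma'\|\le(T+1)W|\Gamma|.\tag{7}$$

**Step 5: Chain $D^2$ overlapping copies.** For each $(o,w)\in\{0,\dots,D-1\}^2$, take a copy of the template in which a node $v$ of time $t$ is named $(v,o+wt)$. Identify nodes with the same name and arcs with the same ends.

An arc that increases the time determines $(o,w)$, so it belongs to only one copy. This includes all point arcs. If the arc increases the time by $s$, add $\Lambda'w^2s$ to its cost, where $\Lambda'$ is large. The union has $O(WTD)$ nodes and $O(WD^2+kWTD)=O(WD^2)$ arcs.

Consider a path between two nodes of copy $(o,w)$. Suppose its time-increasing arcs have durations $s_a$ and come from copies with second coordinates $w_a$. The names of its ends force $\sum_a w_as_a=w\sum_a s_a$, so
$$\sum_aw_a^2s_a=w^2\sum_as_a+\sum_a(w_a-w)^2s_a .$$
The first term depends only on the ends. The second vanishes exactly when the path stays in the copy. For large $\Lambda'$, the ties of every copy therefore remain strict ties, and its paths $\mathrm{In}$ and $\mathrm{Out}$ are unique shortest paths.

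Number the copies by $m=wD+o$. For $m<D^2-1$, join $\mathrm{Out}_m$ to $\mathrm{In}_{m+1}$.

When $o<D-1$, both paths cost $\Lambda'w^2T$, so the four new arcs can have cost 0. The neighbors of the new source then depend only on $o$, and those of the new sink only on $o+wT$. Among these joins, identify sources with the same neighbors, and likewise sinks, merging duplicate arcs. This does not change the paths between the ends of any tie. The other $D-1$ joins keep their own sources and sinks. In total, $O(TD)$ nodes and arcs are added.

Let $z$ equal $\Gamma^mz_0$ on the point arcs of copy $m$, and 0 elsewhere. It is orthogonal to the ties within each copy. It is orthogonal to the new ties because $\zeta'_W=\Gamma$ and $\zeta_{j^*}=1$. Let $e_0$ be $\alpha_{j^*}$ in the first copy, and let $e_1$ be $\beta_W$ in the last. This gives (i).

To form $g$, take the combination $g_0$ in copy $m$ with factor $\Gamma^{-m-1}$. Take the tie "$\mathrm{Out}_m$ minus $\mathrm{In}_{m+1}$" with multiplier $\Gamma^{-m-1}$. The contributions cancel on $\beta_W$ of copy $m$ and on $\alpha_{j^*}$ of copy $m+1$. On the support of $z$, only
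$$g(e_0)=1,\qquad g(e_1)=-\Gamma^{-D^2}$$
remain. This gives (ii).

By (7) and $|\Gamma|\ge2$, the absolute values of all multipliers sum to $O(TW)$. Every tie has $O(T)$ arcs, which gives (iii).

**Step 6: Remove directions.** Delete all arcs that lie on none of our ties. Each tie is strict and consists of two arc-disjoint paths with at least three arcs each. Every remaining arc is thus the only shortest path between its ends. Otherwise, replacing it within a tie would give a shorter path or a third shortest path.

As in [2], number the nodes in topological order, and add to each arc a large multiple of the difference between the numbers of its ends. All costs become positive, and directed paths with the same ends gain the same amount. Now ignore directions. Between nodes joined by a directed path, any path that uses an arc backwards is longer than all directed ones. The ties therefore remain strict, and each link remains the only shortest path between its ends. ∎
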